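\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{Theorem}{\sc Theorem}
\newtheorem{Lemma}[Theorem]{\sc Lemma}
\newtheorem{Proposition}[Theorem]{\sc Proposition}
\newtheorem{Definition}[Theorem]{\sc Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Distributed optimal control of elliptic hemivariational inequalities with several wells: a boundary control appears in the limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
We consider the distributed optimal control of a stationary heat conduction problem with the nonmonotone law $-\partial u/\partial n\in\alpha\,\partial j(u)$ on a portion of the boundary. When the locally Lipschitz superpotential $j$ has a single critical point, the limit as $\alpha\to\infty$ is known to be a control problem with prescribed boundary temperature. We treat superpotentials with several critical points in a plane domain. The optimal controls converge to the solution of a convex problem in which the boundary temperature is a second control, free of cost and arbitrary between the extreme wells, for every target if and only if $j$ satisfies a nonsmooth form of Maxwell's equal area rule. The same rule characterizes the convergence, for a generic heat source, of the solution set of the hemivariational inequality to the set of all temperatures with such boundary values. Examples show that neither the genericity nor the restriction to the plane can be removed.

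\section{Introduction}

Let $\Omega\subset\R^d$ be a bounded Lipschitz domain with outward normal $n$. Its boundary $\Gamma$ is divided into disjoint measurable portions $\Gamma_1,\Gamma_2,\Gamma_3$, where $|\Gamma_1|>0$, $|\Gamma_3|>0$, and $\Gamma_2$ may be empty. Except in Section~\ref{Dim}, we take $d=2$ and assume that $\Gamma_3$ is relatively open, of class $C^\infty$, and has finitely many endpoints. It may touch the other two portions. For a heat transfer coefficient $\alpha>0$, the temperature $u$ satisfies
\begin{equation}\label{strong}
-\Delta u=g\ \text{ in }\Omega,\qquad u|_{\Gamma_1}=0,\qquad
-\partial_nu|_{\Gamma_2}=q,\qquad -\partial_nu|_{\Gamma_3}\in\alpha\,\partial j(u).
\end{equation}
Here $g\in H=L^2(\Omega)$ is the heat source, $q\in L^2(\Gamma_2)$ is fixed, and $\partial j$ is the Clarke gradient of a locally Lipschitz function $j\colon\R\to\R$. We put
\begin{gather*}
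V=H^1(\Omega),\quad V_0=\{v\in V\mid v=0\text{ on }\Gamma_1\},\quad
K_0=\{v\in V_0\mid v=0\text{ on }\Gamma_3\},\\
a(u,v)=\int_\Omega\nabla u\cdot\nabla v\,dx,\qquad
L_g(v)=\int_\Omega gv\,dx-\int_{\Gamma_2}qv\,d\Gamma .
\end{gather*}
The weak form of \eqref{strong} is the hemivariational inequality
\begin{equation}\label{HVI}
u\in V_0,\qquad a(u,v)+\alpha\int_{\Gamma_3}j^0(u;v)\,d\Gamma\ge L_g(v)\quad\text{for all }v\in V_0,
\end{equation}
and $T_\alpha(g)$ denotes its set of solutions. Given $z_d\in H$ and $M>0$, Gariboldi and Tarzia \cite{GT} introduced the control problem
\begin{equation}\label{OCa}
m_\alpha=\min\{J(g,u)\mid g\in H,\ u\in T_\alpha(g)\},\qquad
J(g,u)=\frac12\|u-z_d\|_H^2+\frac M2\|g\|_H^2 .
\end{equation}

Building on \cite{GMOT} and on the quadratic case \cite{GT03}, they proved that the optimal pairs converge, as $\alpha\to\infty$, to the optimal pair for the boundary condition $u|_{\Gamma_3}=b$. Related control problems are treated in \cite{GT24,GT26}, and the finite element approximation of \eqref{HVI} in \cite{BOT}. The convergence theorems of \cite{BOT,GMOT,GT} require $j^0(r;b-r)<0$ for $r\ne b$, so that $b$ is the only critical point of $j$. This excludes the basic nonconvex examples, such as $\big||r|-1\big|$ or $\min_i(r-b_i)^2$.

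Double wells have been studied, for smooth $j$ and without source or control, in the theory of boundary reactions. Alberti, Bouchitt\'e and Seppecher \cite{ABS} showed that a transition between the wells costs an energy of order $\log\alpha$; see also \cite{Ku}. Cabr\'e and Sol\`a-Morales \cite{CS} characterized the potentials that admit a transition layer, and in particular proved that the two wells must have equal depth. D\'avila, del Pino and Musso \cite{DPM} constructed solutions with several transitions. The work closest to ours is that of Cabr\'e, C\'onsul and Kurzke \cite{CCK}. They obtain stable solutions with two transitions at an isolated local minimizer of a renormalized energy, and for each $N$ a convex domain with $N$ such solutions. In these results the positions of the transitions are dictated by the domain.

Our aim is to find the limit of \eqref{OCa} for a superpotential with several wells. Let $b_-<b_+$ be the extreme critical points of $j$, and let
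\[
\cB=\{\beta\in L^\infty(\Gamma_3)\mid b_-\le\beta\le b_+\}.
\]
Denote by $u_{g\beta}$ the solution of the linear problem
\begin{equation}\label{Dir}
-\Delta u=g\ \text{ in }\Omega,\qquad u|_{\Gamma_1}=0,\qquad
-\partial_nu|_{\Gamma_2}=q,\qquad u|_{\Gamma_3}=\beta,
\end{equation}
and put $T_\infty(g)=\{u_{g\beta}\mid\beta\in\cB\}$. We prove that \eqref{OCa} converges, for every $z_d$, to the simultaneous distributed and boundary control problem
\begin{equation}\label{OCinf}
m_\infty=\min\{J(g,u_{g\beta})\mid g\in H,\ \beta\in\cB\}
\end{equation}
if and only if $j$ satisfies an equal area rule. For piecewise $C^1$ functions the rule is $j(b_-)=j(b_+)=\min j$. Thus the limit problem has a control that is absent from \eqref{OCa}, and the limit temperature on $\Gamma_3$ need not be a critical point of $j$ anywhere. Under the same rule, $T_\alpha(g)\to T_\infty(g)$ for a generic $g\in H$. In particular, in every domain and for a generic fixed source, the number of solutions tends to infinity with $\alpha$.

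The reason is that a source acts on a transition point through the heat flux it induces there. For $g\in L^2(\Omega)$ this flux belongs locally to $H^{1/2}$, and on a curve $H^{1/2}$ is not contained in $L^\infty$. An arbitrarily small change of $g$ can therefore exert an arbitrarily large force at finitely many prescribed points. The main work is to bound all the other forces independently of $\alpha$. No layer profile or energy expansion is used, so $j$ may have kinks, degenerate wells, and any set of intermediate minima.

Section~\ref{Prel} contains the hypotheses and the meaning of \eqref{Dir}. In Section~\ref{OCP} we obtain existence and compactness results. The limit of the solution sets is found in Section~\ref{States}, and the main result, Theorem~\ref{main}, is proved in Section~\ref{Controls}. Section~\ref{Dim} gives the counterexamples.

\section{Preliminaries}\label{Prel}

We write $v\vee w=\max(v,w)$, $v\wedge w=\min(v,w)$ and $v^+=v\vee0$. Relations between traces hold almost everywhere. An \emph{arc} is an open arc with distinct endpoints whose closure lies in $\Gamma_3$. Near an arc we use the coordinates $(s,t)$, where $s$ is arclength and $t$ is the distance to $\Gamma$.

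\begin{Definition}
The Clarke directional derivative and the Clarke gradient of a locally Lipschitz function $j\colon\R\to\R$ are
\[
j^0(r;v)=\limsup_{y\to r,\ \tau\downarrow0}\frac{j(y+\tau v)-j(y)}{\tau},\qquad
\partial j(r)=[-j^0(r;-1),\,j^0(r;1)].
\]
\end{Definition}

The function $j^0$ is upper semicontinuous and $j'\in\partial j$ a.e. Moreover, $\partial j(r)$ is the convex hull of the limits of $j'(r_i)$, where $r_i\to r$ outside any given null set \cite[Chapter 2]{C}. The following hypothesis is in force throughout.

\medskip
\noindent$\underline{H(j)}$: $j\colon\R\to\R$ satisfies

\smallskip
(a) $j$ is locally Lipschitz;

(b) $|\partial j(r)|\le c_0+c_1|r|$ for all $r$, with $c_0,c_1\ge0$;

(c) the set $Z=\{r\mid0\in\partial j(r)\}$ has a least element $b_-$ and a greatest element $b_+>b_-$, with $\partial j(r)\subset(-\infty,0)$ for $r<b_-$ and $\partial j(r)\subset(0,\infty)$ for $r>b_+$;

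(d) $b_-$ and $b_+$ are isolated points of $Z$.

\medskip
The sign hypotheses of \cite{GT} correspond to (c) with $b_-=b_+$. Our equal area rule, which is assumed only where stated, is

\medskip
\noindent$\underline{(H_M)}$: for all $r\in[b_-,b_+]$,
\[
\int_{b_-}^{r}j^0(y;1)\,dy\ge0\qquad\text{and}\qquad\int_r^{b_+}j^0(y;-1)\,dy\ge0 .
\]

If $\partial j$ is single-valued a.e., then $(H_M)$ says that $j(b_-)=j(b_+)=\min j$. The two examples in the Introduction satisfy $H(j)$ and $(H_M)$.

We shall use the following \emph{boundary point principle}. Let $U$ be a continuous $H^1$ function, harmonic in a half-disc, whose weak outward normal derivative is positive a.e.\ on the diameter. Then $U$ has no local minimum at an interior point of the diameter. Indeed, its even reflection is superharmonic and is not constant near such a point.

We now define the solution of \eqref{Dir} for bounded $\beta$. For $v\in V$, let $\widehat v\in v+K_0$ be determined by $a(\widehat v,w)=0$ for all $w\in K_0$. Then
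\begin{equation}\label{hat}
a(\widehat v,\widehat v)\le a(v,v),\qquad
\|\widehat v\|_{L^\infty(\Omega)}\le\|v\|_{L^\infty(\Gamma_1\cup\Gamma_3)},
\end{equation}
the second inequality being the weak maximum principle. For $f\in H$, let $p_f\in K_0$ solve $a(p_f,w)=(f,w)_H$ for all $w\in K_0$. This function is of class $H^2$ near each point of $\Gamma_3$, and we set $\sigma_f=-\partial_np_f|_{\Gamma_3}$.

\begin{Lemma}\label{lift}
We have $\|\sigma_f\|_{L^1(\Gamma_3)}\le\|f\|_{L^1(\Omega)}$. The formula
\[
(P\beta,f)_H=\int_{\Gamma_3}\beta\,\sigma_f\,d\Gamma\qquad(f\in H)
\]
defines an injective linear operator $P\colon L^\infty(\Gamma_3)\to H$, which maps weakly$^*$ convergent sequences to strongly convergent ones. For $v\in V_0\cap L^\infty(\Omega)$ we have $P(v|_{\Gamma_3})=\widehat v$.
\end{Lemma}

\begin{proof}
If $v\in V_0$ vanishes near the endpoints of $\Gamma_3$, Green's formula gives
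\begin{equation}\label{green}
(f,\widehat v)_H=(f,v)_H-a(p_f,v)=\int_{\Gamma_3}v\,\sigma_f\,d\Gamma .
\end{equation}
Together with \eqref{hat}, this proves the $L^1$ bound. Points have zero capacity in the plane, so logarithmic cut-offs at the endpoints extend \eqref{green} to all bounded $v\in V_0$.

The $L^1$ bound gives $\|P\beta\|_\infty\le\|\beta\|_\infty$. Take $f=-\Delta y$, where $y$ is smooth, vanishes on $\Gamma$, and is supported away from $\Gamma_1\cup\Gamma_2$; then $p_f=y$. The choice $y\in C_c^\infty(\Omega)$ shows that $P\beta$ is harmonic. Since $\partial_ny$ can be any element of $C_c^\infty(\Gamma_3)$, the operator $P$ is injective. Finally, if $\beta_i\to\beta$ weakly$^*$, then $P\beta_i\to P\beta$ weakly in $H$. The convergence is strong because these functions are harmonic and uniformly bounded.
\end{proof}

Let $u_{g0}\in K_0$ solve $a(u_{g0},w)=L_g(w)$ for all $w\in K_0$, and define
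\[
u_{g\beta}=u_{g0}+P\beta .
\]
This is the usual variational solution of \eqref{Dir} whenever $\beta$ is the trace of a bounded element of $V_0$. If $g_i\to g$ weakly and $\beta_i\to\beta$ weakly$^*$, then $u_{g_i\beta_i}\to u_{g\beta}$ strongly in $H$.

\section{Optimal control problems}\label{OCP}

Let $z_g\in V_0$ solve $a(z_g,v)=L_g(v)$ for all $v\in V_0$. As $d=2$, the functional $L_g$ is continuous on $W^{1,4/3}(\Omega)$, and the classical truncation estimate \cite{St} gives $\|z_g\|_\infty\le C(1+\|g\|_H)$.

\begin{Proposition}\label{exist}
The set $T_\alpha(g)$ is nonempty. For each $u\in T_\alpha(g)$ there is $\xi\in L^2(\Gamma_3)$ such that
\begin{equation}\label{xi}
\xi\in\partial j(u)\ \text{ a.e.},\qquad a(u,v)+\alpha\int_{\Gamma_3}\xi v\,d\Gamma=L_g(v)\quad\text{for all }v\in V_0 .
\end{equation}
Moreover, $u=u_{g\beta}$ with $\beta=u|_{\Gamma_3}$, and
\begin{equation}\label{Linf}
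\|u\|_\infty+\|\xi\|_\infty\le C(1+\|g\|_H)
\end{equation}
with $C$ independent of $\alpha$. Problem \eqref{OCa} has an optimal pair, and problem \eqref{OCinf} has a unique solution $(g^*,\beta^*)$.
\end{Proposition}

\begin{proof}
By $H(j)$(c), $j$ is bounded below. Hence the energy
\begin{equation}\label{energy}
\tfrac12a(v,v)-L_g(v)+\alpha\int_{\Gamma_3}j(v)\,d\Gamma
\end{equation}
has a minimizer in $V_0$. By $H(j)$(b) and Fatou's lemma, every local minimizer solves \eqref{HVI}.

If $u\in T_\alpha(g)$, the functional $L_g-a(u,\cdot)$ is dominated by $v\mapsto\alpha\int_{\Gamma_3}j^0(u;v)\,d\Gamma$, which is sublinear and continuous on $L^2(\Gamma_3)$. The Hahn--Banach theorem gives \eqref{xi}. Test it with $w=(u-z_g-|b_+|-\|z_g\|_\infty)^+$. Since $\xi>0$ where $w>0$, we obtain $a(w,w)\le0$, so $w=0$. The lower bound for $u$ is analogous, and \eqref{Linf} follows. Testing with $K_0$ gives $u-u_{g0}=\widehat u=P(u|_{\Gamma_3})$.

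By \eqref{xi} and \eqref{Linf}, a minimizing sequence for \eqref{OCa} is bounded in $H\times V_0$. As in \cite{GT}, its weak limit points satisfy \eqref{HVI}, by compactness of the trace and upper semicontinuity of $j^0$, and are therefore optimal. Problem \eqref{OCinf} has a solution because $\cB$ is weakly$^*$ sequentially compact. The solution is unique because $J$ is strictly convex and $(g,\beta)\mapsto(g,u_{g\beta})$ is affine and injective.
\end{proof}

The states are in general unbounded in $V$ as $\alpha\to\infty$. The next lemma replaces the energy estimate.

\begin{Lemma}\label{blow}
Let $\alpha_i\to\infty$, let $(g_i)$ be bounded in $H$, and let $u_i\in T_{\alpha_i}(g_i)$.

{\rm(i)} The functions $u_i$ are continuous up to $\Gamma_3$. If the points $s_i$ lie on a fixed arc, then a subsequence of
\[
U_i(y)=u_i(s_i+y_1/\alpha_i,\,y_2/\alpha_i)
\]
converges locally uniformly on $\{y_2\ge0\}$ to a harmonic function $U$, locally of class $H^1$ up to the boundary. It satisfies $b_-\le U\le b_+$, and $-\partial_nU\in\partial j(U)$ on $\{y_2=0\}$.

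{\rm(ii)} $\dist(u_i,[b_-,b_+])\to0$ in $L^1(\Gamma_3)$. Along a subsequence, $g_i\to g$ weakly in $H$, $u_i|_{\Gamma_3}\to\beta\in\cB$ weakly$^*$, and $u_i\to u_{g\beta}$ strongly in $H$.
\end{Lemma}

\begin{proof}
The functions $U_i$ are uniformly bounded. On each fixed half-disc they solve divergence form equations whose coefficients converge smoothly to the identity and whose right-hand sides are $O(\alpha_i^{-1})$ in $L^2$. Their conormal derivatives are bounded by \eqref{Linf}. The Caccioppoli and H\"older estimates for the conormal problem \cite{LU} give continuity and compactness. The boundary inclusion passes to the weak$^*$ limit because $j^0(\cdot\,;\pm1)$ are upper semicontinuous.

Suppose that $\inf U<b_-$. For $\varepsilon>0$, the harmonic function $U_\varepsilon=U+\varepsilon\log|y+(0,1)|$ attains its minimum at a boundary point $y_\varepsilon$, and $U(y_\varepsilon)\to\inf U$ as $\varepsilon\to0$. By $H(j)$(c) there is $\gamma>0$, independent of small $\varepsilon$, with $\partial_nU\ge\gamma$ near $y_\varepsilon$. Then $\partial_nU_\varepsilon\ge\gamma-\varepsilon>0$ there, contrary to the boundary point principle. Thus $U\ge b_-$, and likewise $U\le b_+$.

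Constant sequences $s_i$ in (i) show that $\dist(u_i,[b_-,b_+])\to0$ pointwise on $\Gamma_3$. Now (ii) follows from \eqref{Linf} and Lemma~\ref{lift}.
\end{proof}

\section{Asymptotic behavior of the system states}\label{States}

\begin{Theorem}\label{generic}
Assume $H(j)$ and $(H_M)$. There is a dense $G_\delta$ set $\cG\subset H$ such that the following hold for every $g\in\cG$, as $\alpha\to\infty$.

{\rm(i)} For every measurable $\beta\colon\Gamma_3\to\{b_-,b_+\}$ there are $u_\alpha\in T_\alpha(g)$ with $u_\alpha\to\beta$ in $L^1(\Gamma_3)$.

{\rm(ii)} $T_\alpha(g)\to T_\infty(g)$ in the Hausdorff distance of $H$.

\noindent If $\partial j$ is single-valued a.e., the functions in {\rm(i)} can be chosen among the local minimizers of \eqref{energy} in $V_0$. In particular, the number of local minimizers tends to infinity.
\end{Theorem}

We assume $(H_M)$ in this section, and begin by replacing $j$ with a balanced potential. Put
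\[
k(r)=\min\Big\{\int_{b_-}^rj^0(y;1)\,dy,\ \int_r^{b_+}j^0(y;-1)\,dy\Big\}\qquad\text{for }b_-\le r\le b_+,
\]
with $k=j-j(b_-)$ on $(-\infty,b_-)$ and $k=j-j(b_+)$ on $(b_+,\infty)$. By $(H_M)$, $k$ is locally Lipschitz, $k\ge0$ and $k(b_\pm)=0$. Since $k'\in\partial j$ a.e., we have $\partial k\subset\partial j$. If $\partial j$ is single-valued a.e., then $k=j-\min j$.

The sign of $\partial j$ is constant on each component of $\R\setminus Z$. Hence $H(j)$(d) and $k\ge0$ give a number $c\in(b_-,b_+)$ such that
\begin{equation}\label{c}
k\text{ is strictly decreasing on }[c,b_+].
\end{equation}
The symmetric property holds at $b_-$. For $v\in V$ let
\[
F(v)=\tfrac12a(v,v)-L_g(v)+\alpha\int_{\Gamma_3}k(v)\,d\Gamma .
\]
Local minimizers of $F$ in $V_0$ belong to $T_\alpha(g)$, because $k^0\le j^0$. Every functional of this form satisfies
\begin{equation}\label{lattice}
F(v\vee w)+F(v\wedge w)=F(v)+F(w).
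\end{equation}
We use an energy version of the method of sub- and supersolutions, for which see \cite{CLM}.

\begin{Definition}
A function $\psi\in V$ is a lower barrier if $\psi\le0$ on $\Gamma_1$ and there is $\rho>0$ such that $F(v\vee\psi)\le F(v)$ for all $v\in V_0$ with $\int_{\Gamma_3}(\psi-v)^+d\Gamma<\rho$. Upper barriers $\Psi$ are defined symmetrically, using $\Psi\ge0$ on $\Gamma_1$, $v\wedge\Psi$ and $(v-\Psi)^+$.
\end{Definition}

Applying the definition repeatedly, we see that a finite maximum of lower barriers is a lower barrier, and a finite minimum of upper barriers is an upper barrier.

\begin{Lemma}\label{between}
If $\psi$ and $\Psi$ are lower and upper barriers with $\psi\le\Psi$ on $\Gamma_3$, then $F$ has a local minimizer $u\in V_0$ with $\psi\le u\le\Psi$ on $\Gamma_3$.
\end{Lemma}

\begin{proof}
The closed convex set $\{v\in V_0\mid\psi\le v\le\Psi\text{ on }\Gamma_3\}$ contains $(0\vee\psi)\wedge\Psi$. Let $u$ minimize $F$ on it, and let $v\in V_0$ be close to $u$ in $L^1(\Gamma_3)$. On $\Gamma_3$, both $(\psi-v)^+$ and $((v\vee\psi)-\Psi)^+$ are at most $|v-u|$. Therefore
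$F(u)\le F((v\vee\psi)\wedge\Psi)\le F(v\vee\psi)\le F(v)$.
\end{proof}

To construct barriers, we need three estimates whose constants do not depend on the energy. Fix an arc $I$, identified with an interval by arclength, and a number $R\ge|b_-|+|b_+|$. Let
\[
\cA=\{v\in V\mid v=-R\text{ on }\Gamma_1,\ \ -2R\le v\le b_+\text{ on }I,\ \ -2R\le v\le b_-\text{ on }\Gamma_3\setminus I\}.
\]
For $\varphi\in H^{1/2}(\R)$ put
\[
\cD(\varphi)=\frac1{4\pi}\iint_{\R^2}\frac{(\varphi(x)-\varphi(y))^2}{(x-y)^2}\,dx\,dy .
\]
This is the minimum of $\frac12\int|\nabla Y|^2$ over the extensions $Y$ of $\varphi$ to the half-plane, and it is attained by the Poisson extension.

\begin{Lemma}\label{flat}
Let $h\in\cA$ satisfy $h=\widehat h$. The following hold with constants independent of $h$ and $\varphi$.

{\rm(i)} If $\varphi=(h-b_-)^+$ on $I$ and $\varphi=0$ on $\R\setminus I$, then $\cD(\varphi)\le\frac12a(h,h)+C$.

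{\rm(ii)} If $\varphi\in H^{1/2}(\R)$ vanishes outside $I$ and $0\le\varphi\le b_+-b_-$, there is $v\in\cA$ with $v=b_-+\varphi$ on $I$ and $\frac12a(v,v)\le\cD(\varphi)+C$.

{\rm(iii)} Let $X\in C_c^\infty(I)$ and $\theta_\tau(s)=s-\tau X(s)$. For $0<\tau\le\tau_0(X)$ there is a bounded $v\in\cA$, equal to $h\circ\theta_\tau$ on $I$ and to $h$ on $\Gamma\setminus I$, with $a(v,v)\le a(h,h)+C(X)\tau$.
\end{Lemma}

\begin{proof}
Fix a smooth cut-off $0\le\zeta\le1$, equal to $1$ near $\overline I$ and supported in the coordinate neighborhood, away from $\Gamma_1\cup\Gamma_2$. There the densities $|\nabla y|^2dx$ and $(y_s^2+y_t^2)\,ds\,dt$ differ by a factor $1+O(t)$. For a fixed smooth $\omega$, Green's formula gives $|a(\omega,y)|\le C\|y\|_\infty$. Consequently, for bounded $y\in V$,
\begin{equation}\label{cut}
a(\zeta y,\zeta y)=\int\zeta^2|\nabla y|^2+\tfrac12a(\zeta^2,y^2)+\int y^2|\nabla\zeta|^2
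\le\int\zeta^2|\nabla y|^2+C\|y\|_\infty^2 .
\end{equation}
If $y$ is also harmonic, testing with $\zeta^2ty$ gives
\begin{equation}\label{weight}
\int\zeta^2t\,|\nabla y|^2=-\tfrac12a(\zeta^2t,y^2)\le C\|y\|_\infty^2 .
\end{equation}
Both estimates hold equally for the flat metric $ds^2+dt^2$. Note that $|h|\le2R$ by \eqref{hat}.

For (i), use $\zeta(h-b_-)^+$ as an extension of $\varphi$. Then
\[
2\cD(\varphi)\le\int\zeta^2(1+Ct)|\nabla h|^2dx+C\le a(h,h)+C .
\]
For (ii), let $Y(s,t)$ be the Poisson extension of $\varphi$ and take $v=-R+\zeta(R+b_-)+\zeta Y\in\cA$. We have $a(v,v)\le a(\zeta Y,\zeta Y)+C$. By \eqref{cut} and the flat version of \eqref{weight}, this is at most $2\cD(\varphi)+C$.

For (iii), choose a cut-off $\eta(t)$, equal to $1$ near $0$, with $\zeta=1$ on $\operatorname{supp}X\times\operatorname{supp}\eta$. For small $\tau$,
\[
\Theta_\tau(s,t)=\big(s-\tau X(s)\eta(t),\ t-\tau tX'(s)\eta(t)\big)
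\]
extends by the identity to a diffeomorphism of $\overline\Omega$. Let $v=h\circ\Theta_\tau$. In Cartesian coordinates,
\[
a(v,v)=\int_\Omega A_\tau\nabla h\cdot\nabla h\,dx,\qquad
A_\tau=\frac{D\Theta_\tau D\Theta_\tau^{\,T}}{\det D\Theta_\tau}\circ\Theta_\tau^{-1}.
\]
The matrix $A_\tau(x)$ is smooth in $(\tau,x)$ and is the identity for $\tau=0$. It is also the identity for $t=0$, where $D\Theta_\tau$ is a multiple of a rotation. Hence $|A_\tau-{\rm Id}|\le C\tau\zeta^2t$, and \eqref{weight} gives the result.
\end{proof}

The next proposition is the central step. Minimizing under an integral constraint and then showing that the constraint is inactive is a device of Kohn and Sternberg \cite{KS}, used for boundary reactions in \cite{CCK}. The use of rearrangements for this energy goes back to \cite{ABS}.

\begin{Proposition}\label{pin}
For each arc $I$ and each $\varepsilon>0$ there is an open dense set $O^+(I,\varepsilon)\subset H$ with the following property. If $g\in O^+(I,\varepsilon)$, then for all sufficiently large $\alpha$ there is a lower barrier $\psi$ such that
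\[
\psi\le b_+\text{ on }I,\qquad\psi\le b_-\text{ on }\Gamma_3\setminus I,\qquad\int_I(b_+-\psi)\,ds<\varepsilon .
\]
\end{Proposition}

\begin{proof}
Fix $g_0\in C_c^\infty(\Omega)$. It suffices to find, arbitrarily near $g_0$, an open ball of sources with the stated property. We only consider $\|g-g_0\|_H\le1$, and we define $\cA$ with
\[
R=|b_-|+|b_+|+\sup\{\|z_g\|_\infty\mid\|g-g_0\|_H\le1\}.
\]
Write $I=(-\ell_1,\ell_1)$ and choose $I_0=(-\ell,\ell)$ with $0<\ell<\ell_1$ and $3R|I\setminus I_0|<\varepsilon/2$. Let
\begin{equation}\label{delta}
0<\delta<\min\{\varepsilon/2,\ (b_+-c)\ell/2\},\qquad
\cA_\delta=\Big\{v\in\cA\ \Big|\ \int_{I_0}(b_+-v)\,ds\le\delta\Big\}.
\end{equation}
\emph{The constants $C$ below are independent of $g$, $\alpha$ and $\delta$.} The number $\delta$ will be chosen in Step 5.

Let $\widetilde F$ be the functional $F$ with $k$ replaced by $\widetilde k(r)=k(r\vee b_-)$. The set $\cA_\delta$ is closed, convex and, by Lemma~\ref{flat}(ii), nonempty. Let $\psi$ minimize $\widetilde F$ on it.

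\medskip
\noindent\textbf{Step 1.} We show that $\psi$ is a lower barrier if
\begin{equation}\label{inactive}
\rho:=\delta-\int_{I_0}(b_+-\psi)\,ds>0 .
\end{equation}
Let $v\in V_0$ satisfy $\int_{\Gamma_3}(\psi-v)^+d\Gamma<\rho$, and put $w=v\wedge\psi$ and $z=z_g-R$. Since $-2R\le z\le b_-$, we have $\widetilde k(z)=0$, so $z$ minimizes $\widetilde F$ on $-R+V_0$. Thus $\widetilde F(w\wedge z)\ge\widetilde F(z)$, and \eqref{lattice} gives $\widetilde F(w\vee z)\le\widetilde F(w)$. As $w\vee z\in\cA_\delta$, it follows that $\widetilde F(\psi)\le\widetilde F(w)$. The function $k-\widetilde k$ is nonincreasing and $w\le\psi$, so also $F(\psi)\le F(w)$. By \eqref{lattice}, $F(v\vee\psi)\le F(v)$.

The other required properties hold for every element of $\cA_\delta$. It remains to obtain \eqref{inactive} for large $\alpha$.

\medskip
\noindent\textbf{Step 2.} We bound the potential energy. Put $h=\widehat\psi$ and $\Pi=\alpha\int_I\widetilde k(h)\,ds$. For $v\in\cA_\delta$, compare $\psi$ with $\widehat v+\psi-h\in\cA_\delta$. By orthogonality and \eqref{hat},
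\begin{equation}\label{min}
\tfrac12a(h,h)+\Pi\le\tfrac12a(v,v)+\alpha\int_I\widetilde k(v)\,ds-L_g(\widehat v-h),\qquad|L_g(\widehat v-h)|\le C .
\end{equation}
Let $\varphi$ be as in Lemma~\ref{flat}(i). For $b_-<r<b_+$ set $E_r=\{s\in I\mid h(s)>r\}$ and $\lambda(r)=|E_r|$. By Fubini's theorem,
\begin{gather*}
\Pi=\alpha\int_{b_-}^{b_+}k'(r)\lambda(r)\,dr,\qquad
\cD(\varphi)=\frac1\pi\iint_{b_-<r<r'<b_+}\Phi(r,r')\,dr\,dr',\\
\text{where}\quad\Phi(r,r')=\int_{E_{r'}}\int_{\R\setminus E_r}\frac{dy\,dx}{(x-y)^2}.
\end{gather*}
Riesz's inequality \cite[Theorem 3.7]{LL} states that, for a nonnegative symmetric decreasing kernel $K$, the integral $\int_A\int_BK(x-y)$ does not decrease when $A$ and $B$ are replaced by centered intervals of the same measures. Apply it to $E_{r'}$ and $E_r$ with $K=\min(x^{-2},i)$, subtract from $\lambda(r')\|K\|_{L^1}$, and let $i\to\infty$. This gives
\[
\Phi(r,r')\ge\Phi_\lambda(r,r'):=2\log\frac{\lambda(r)+\lambda(r')}{\lambda(r)-\lambda(r')}\ge0,
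\]
with $\Phi_\lambda=0$ if $\lambda(r')=0$. For centered intervals $\Phi=\Phi_\lambda$. Put $S(\lambda)=\frac1\pi\iint_{r<r'}\Phi_\lambda$, so that $S(\lambda)\le\cD(\varphi)<\infty$. We claim that
\begin{equation}\label{key}
\Pi\le C,\qquad\cD(\varphi)-S(\lambda)\le C .
\end{equation}

To prove this, we compress the transitions by a fixed factor and insert a plateau at the level $b_+$. By \eqref{delta}, $\lambda(c)\ge3\ell/2$. Let $m=\sup\{r\in[c,b_+)\mid\lambda(r)\ge\ell\}$. If $m<b_+$, right continuity gives $\lambda(m)\le\ell$, so $|\{c<h\le m\}|\ge\ell/2$. By \eqref{c},
\[
\alpha k(m)\le2\Pi/\ell ,
\]
and this is trivially true if $m=b_+$. Define
\[
\lambda_1(r)=2\ell+\kappa\big(\lambda(r)+b_+-(r\vee m)\big),
\]
where $\kappa>0$ is fixed so that
\[
2\ell+\kappa(2\ell_1+b_+-b_-)\le2\ell_1,\qquad\kappa\big(1+2(b_+-b_-)/\ell\big)\le\tfrac12 .
\]
The function $\varphi_1(s)=|\{r\in(b_-,b_+)\mid\lambda_1(r)>2|s|\}|$ equals $b_+-b_-$ on $I_0$ and vanishes outside $I$. The set $\{b_-+\varphi_1>r\}$ is the centered interval of length $\lambda_1(r)$. Since $k(b_-)=k(b_+)=0$,
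\begin{equation}\label{half}
\alpha\int_Ik(b_-+\varphi_1)\,ds=\alpha\int_{b_-}^{b_+}k'\lambda_1\,dr
=\kappa\Pi+\kappa\alpha\int_m^{b_+}k\,dr\le\frac\Pi2 .
\end{equation}
For $r<r'<m$ we have $\lambda(r)+\lambda(r')\ge2\ell$, and hence $\Phi_{\lambda_1}\le\Phi_\lambda+2\log\frac{2\ell_1}{\kappa\ell}$. For $r'>m$ we have
\[
\Phi_{\lambda_1}(r,r')\le2\log\frac{4\ell_1}{\kappa\,(r'-(r\vee m))},
\]
and the integral of the right side over this region is bounded uniformly in $m$. Thus $\cD(\varphi_1)=S(\lambda_1)\le S(\lambda)+C$.

Lemma~\ref{flat}(ii), applied to $\varphi_1$, gives a function $v$ which belongs to $\cA_\delta$ for every $\delta$. From Lemma~\ref{flat}(i), \eqref{min} and \eqref{half} we obtain
\[
\cD(\varphi)+\Pi\le S(\lambda)+\Pi/2+C .
\]
This proves \eqref{key}.

\medskip
\noindent\textbf{Step 3.} Fix $g$ and $\delta$. We show that every sequence $\alpha\to\infty$ has a subsequence along which $h\to h_\infty$ weakly$^*$ in $L^\infty(I)$, where
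\begin{equation}\label{limit}
h_\infty=b_+\text{ on }E,\qquad h_\infty\le c\text{ on }I\setminus E,\qquad\text{for an interval }E=(e_1,e_2)\subset I .
\end{equation}
By \eqref{c} and \eqref{key},
\begin{equation}\label{thin}
|E_c\setminus E_r|\le\frac{C}{\alpha k(r)}\to0\qquad\text{for each }r\in(c,b_+).
\end{equation}
The second bound in \eqref{key} provides levels $c<r<r'<(c+b_+)/2$, depending on $\alpha$, with $\Phi(r,r')\le\Phi_\lambda(r,r')+C<\infty$. For large $\alpha$ we have $\lambda(r')\ge\ell$. Hence $\mu=\lambda(r)-\lambda(r')$ is positive, $\mu\to0$, and
\begin{equation}\label{two}
\Phi(r,r')\le2\log(1/\mu)+C .
\end{equation}
For $t>0$ let
\[
w_t(x)=\frac{|E_{r'}\cap(x,x+t)|}{t},\qquad N(t)=\frac6t\int_\R w_t(1-w_t)\,dx .
\]
We use the identities $|x-y|^{-2}=6\int_0^\infty(t-|x-y|)^+t^{-4}dt$ and $\int_\R|(E_r\setminus E_{r'})\cap(x,x+t)|\,dx=t\mu$. They give
\begin{align*}
\Phi(r,r')&=6\int_0^\infty\!\!\int_\R|E_{r'}\cap(x,x+t)|\;|(x,x+t)\setminus E_r|\,dx\,\frac{dt}{t^4}\\
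&\ge\int_\mu^{\mu^{1/4}}\Big(\frac{N(t)}t-\frac{6\mu}{t^2}\Big)dt\ \ge\ \int_\mu^{\mu^{1/4}}\frac{N(t)}t\,dt-6 .
\end{align*}
If $N>3$ on this whole interval, the right side exceeds $\frac94\log(1/\mu)-6$, which contradicts \eqref{two} for large $\alpha$. So there are $t=t_\alpha\to0$ with $N(t)\le3$.

We now argue as Modica and Mortola \cite{MM}. Since $|w_t'|\le1/t$, the total variation of $3w_t^2-2w_t^3$ is at most $N(t)\le3$. This function differs from $w_t$ by at most $w_t(1-w_t)$, whose integral is at most $t/2$. Along a subsequence, $w_t$ therefore converges in $L^1(\R)$ to the characteristic function of a set $E\subset I$, with $|E|\ge\ell$ and total variation at most $3$. Such a set is an interval.

Since $w_t-1_{E_{r'}}\to0$ in distributions, $1_{E_{r'}}\to1_E$ weakly in $L^2$. The convergence is strong because the limit is a characteristic function. By \eqref{thin}, $1_{E_r}\to1_E$ in $L^1$ for every fixed $r\in[c,b_+)$, and \eqref{limit} follows.

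\medskip
\noindent\textbf{Step 4.} We bound the force on a transition. Fix $\nu>0$ with $[\ell-2\nu,\ell+2\nu]\subset(0,\ell_1)$, and $X\in C_c^\infty((0,\ell_1))$ equal to $1$ on that closed interval. Let $\theta_\tau$ and $v$ be given by Lemma~\ref{flat}(iii). We claim that, if $v\in\cA_\delta$, then
\begin{equation}\label{force}
\int_I\sigma_{g-g_0}\,(h\circ\theta_\tau-h)\,ds\le C_*\tau ,
\end{equation}
where $C_*$ is independent of $g$, $\alpha$, $\delta$ and $\tau\in(0,\tau_0]$.

Indeed, a change of variables and \eqref{key} give $\alpha\int_I\widetilde k(v)\,ds\le\Pi+C\tau$. Hence $L_g(\widehat v-h)\le C\tau$ by \eqref{min} and Lemma~\ref{flat}(iii). As in \eqref{green},
\[
L_g(\widehat v-h)=\int_I\big(\sigma_{g-g_0}-\partial_nu_{g_00}\big)(h\circ\theta_\tau-h)\,ds .
\]
The function $\partial_nu_{g_00}$ is smooth on $\overline I$ and $h$ is bounded, so another change of variables shows that its contribution is $O(\tau)$. This proves \eqref{force}. We choose $C_*$ and $\tau_0$ to be valid also for the reflected field $-X(-s)$.

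\medskip
\noindent\textbf{Step 5.} We choose a small source that overcomes this force. Let $A=(C_*+2)/(b_+-c)$. There are even functions $\chi\in C_c^\infty((-\nu,\nu))$, nonincreasing on $[0,\infty)$ and equal to $1$ near $0$, with arbitrarily small $H^{1/2}(\R)$ norm. For example, take the traces of smoothed radial logarithmic cut-offs in the plane.

By the trace theorem, there is $y\in H^2(\Omega)$, supported near $\overline I$, with
\[
y=0\quad\text{and}\quad-\partial_ny=A\big(\chi(s-\ell)+\chi(s+\ell)\big)\ \text{ on }\Gamma,\qquad
\|y\|_{H^2}\le CA\|\chi\|_{H^{1/2}} .
\]
Let $f=-\Delta y$. Then $\sigma_f=-\partial_ny$, and we fix $\chi$ so that $\|f\|_H$ is as small as we wish, and less than $1/2$. Next fix $\tau\le\min(\nu,\tau_0)$ so small that $\chi=1$ on $[-\tau,\tau]$ and that $\delta:=(b_+-c)\tau$ satisfies \eqref{delta}. Consider any $g$ in the open ball
\begin{equation}\label{ball}
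\|g-g_0-f\|_H<\min\Big\{\frac12,\ \frac{\tau}{3R|\Omega|^{1/2}}\Big\}.
\end{equation}

Suppose that \eqref{inactive} fails along a sequence $\alpha\to\infty$. The limit in Step 3 then satisfies $\int_{I_0}(b_+-h_\infty)\,ds=\delta$, so $0<|I_0\setminus E|\le\tau$. Thus $E$ contains $(-\ell+\tau,\ell-\tau)$, and either $e_2<\ell$ or $e_1>-\ell$. We treat the first case; in the second one uses the reflected field.

The map $\theta_\tau$ is the identity for $s\le0$ and sends $(0,\ell)$ onto $(0,\ell-\tau)\subset E$. Hence
\[
\int_{I_0}(b_+-h_\infty\circ\theta_\tau)\,ds=\delta-\int_{e_2}^{\ell}(b_+-h_\infty)\,ds<\delta .
\]
Therefore $v\in\cA_\delta$ for large $\alpha$, and \eqref{force} passes to the limit with $h_\infty$ in place of $h$. On the other hand,
\[
\int_I\sigma_f\,(h_\infty\circ\theta_\tau-h_\infty)\,ds=A\int_{-2\nu}^{\nu}\big(\chi(x+\tau)-\chi(x)\big)h_\infty(\ell+x)\,dx .
\]
The weight $\chi(x+\tau)-\chi(x)$ vanishes on $[-\tau,0]$. To the left of this interval it is nonnegative with integral $\tau$, and there $h_\infty(\ell+x)=b_+$. To the right it is nonpositive with integral $-\tau$, and there $h_\infty(\ell+x)\le c$. So the last expression is at least $A(b_+-c)\tau=(C_*+2)\tau$.

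By Lemma~\ref{lift} and \eqref{ball}, replacing $\sigma_f$ by $\sigma_{g-g_0}$ changes the integral by at most $\tau$. This contradicts \eqref{force}. Hence \eqref{inactive} holds for all large $\alpha$.
\end{proof}

Changing the signs of $u$, $g$, $q$ and of the argument of $k$, we also obtain open dense sets $O^-(I,\varepsilon)$. For $g\in O^-(I,\varepsilon)$ and large $\alpha$ there is an upper barrier $\Psi$ with $\Psi\ge b_-$ on $I$, $\Psi\ge b_+$ on $\Gamma_3\setminus I$, and $\int_I(\Psi-b_-)\,ds<\varepsilon$.

\begin{proof}[Proof of Theorem~\ref{generic}]
Consider the countable family of arcs whose endpoints belong to a fixed countable dense subset of $\Gamma_3$. Let $\cG$ be the intersection of the sets $O^\pm(I,\varepsilon)$ over this family and over rational $\varepsilon>0$. By Baire's theorem, $\cG$ is a dense $G_\delta$ set. Fix $g\in\cG$.

Let $\beta\colon\Gamma_3\to\{b_-,b_+\}$ be measurable and let $\varepsilon>0$ be rational. Choose disjoint arcs $I_1,\dots,I_N$ of the family and numbers $\beta_i\in\{b_-,b_+\}$, both values occurring, such that
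\[
\Big|\Gamma_3\setminus\bigcup_iI_i\Big|+\sum_i\int_{I_i}|\beta-\beta_i|\,ds<\varepsilon .
\]
For large $\alpha$, take the lower barrier $\psi_i$ for $(I_i,\varepsilon/N)$ if $\beta_i=b_+$, and the upper barrier $\Psi_i$ if $\beta_i=b_-$. These barriers are ordered on $\Gamma_3$: we have $\psi_i\le b_+\le\Psi_l$ on $I_i$, and $\psi_i\le b_-\le\Psi_l$ on $\Gamma_3\setminus I_i$. Lemma~\ref{between} gives a local minimizer $u_\alpha\in T_\alpha(g)$ of $F$ which lies between $\max_i\psi_i$ and $\min_l\Psi_l$ on $\Gamma_3$. By Lemma~\ref{blow}(ii) and \eqref{Linf},
\[
\limsup_{\alpha\to\infty}\|u_\alpha-\beta\|_{L^1(\Gamma_3)}\le C\varepsilon ,
\]
with $C$ independent of $\varepsilon$. A diagonal choice proves (i) and the assertions on local minimizers.

The functions with values in $\{b_-,b_+\}$ are weakly$^*$ sequentially dense in $\cB$. By (i) and Lemma~\ref{lift}, $\dist_H(\cdot,T_\alpha(g))\to0$ on a dense subset of the compact set $T_\infty(g)$. These distance functions are $1$-Lipschitz, so the convergence is uniform on $T_\infty(g)$. Conversely, Lemma~\ref{blow}(ii) gives $\sup_{u\in T_\alpha(g)}\dist_H(u,T_\infty(g))\to0$. This proves (ii).
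\end{proof}

\section{Asymptotic behavior of the optimal controls}\label{Controls}

\begin{Theorem}\label{main}
Assume $H(j)$. The following statements are equivalent.

{\rm(a)} The equal area rule $(H_M)$ holds.

{\rm(b)} For all $g$ in a dense $G_\delta$ subset of $H$, $T_\alpha(g)\to T_\infty(g)$ in the Hausdorff distance of $H$ as $\alpha\to\infty$.

{\rm(c)} For every $z_d\in H$, $m_\alpha\to m_\infty$ as $\alpha\to\infty$.

{\rm(d)} For every $z_d\in H$ and every choice of optimal pairs $(g_\alpha,u_\alpha)$ of \eqref{OCa},
\[
g_\alpha\to g^*\ \text{ and }\ u_\alpha\to u_{g^*\beta^*}\ \text{ strongly in }H,\qquad
u_\alpha|_{\Gamma_3}\to\beta^*\ \text{ weakly$^*$ in }L^\infty(\Gamma_3),
\]
where $(g^*,\beta^*)$ is the solution of \eqref{OCinf}.
\end{Theorem}

\begin{proof}
Theorem~\ref{generic} shows that (a) implies (b). The other implications take three steps.

\medskip
\noindent\textbf{Step 1.} We prove (b)$\Rightarrow$(c)$\Rightarrow$(d). Comparison with the control $g=0$ and \eqref{Linf} show that $(g_\alpha)$ is bounded. By Lemma~\ref{blow}(ii), every sequence $\alpha\to\infty$ has a subsequence along which $g_\alpha\to g$ weakly, $u_\alpha|_{\Gamma_3}\to\beta\in\cB$ weakly$^*$, and $u_\alpha\to u_{g\beta}$ in $H$. Along it,
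\begin{equation}\label{liminf}
\liminf m_\alpha\ge J(g,u_{g\beta})\ge m_\infty .
\end{equation}
If (b) holds, then $\limsup m_\alpha\le J(f,u_{f\beta^*})$ for a dense set of $f\in H$. Letting $f\to g^*$ proves (c).

If (c) holds, then \eqref{liminf} and uniqueness give $(g,\beta)=(g^*,\beta^*)$. The costs and their tracking terms converge, so $\|g_\alpha\|_H\to\|g^*\|_H$ and the controls converge strongly. The limit does not depend on the subsequence, and (d) follows.

\medskip
\noindent\textbf{Step 2.} Suppose now that $(H_M)$ fails. We construct a comparison function. By symmetry and continuity, we may assume that
\[
\int_{b_-}^{r_0}j^0(y;1)\,dy<0\qquad\text{for some }r_0\in(b_-,b_+).
\]
Fix $r_1\in(r_0,b_+)$. There are $r_*<b_-$ and $G\in C^1(\R)$, with bounded derivative, such that
\begin{gather*}
G'>j^0(\cdot\,;1)\ \text{ on }[b_-,b_+],\qquad G(r_0)<0,\\
G=0\ \text{ on }(-\infty,r_*],\qquad G'\ge0\ \text{ on }(-\infty,b_-]\cup[r_1,\infty).
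\end{gather*}
To see this, use upper semicontinuity to find a continuous strict majorant $G'$ of $j^0(\cdot\,;1)$ on $[b_-,b_+]$ with negative integral over $(b_-,r_0)$. Increase and extend it to the right of $r_0$ as required. Since $G'(b_-)>j^0(b_-;1)\ge0$, it can be brought linearly to zero on an interval $[r_*,b_-]$ so short that $G(r_0)$ stays negative.

On the upper half-disc $B_\rho^+$, minimize
\[
\frac12\int_{B_\rho^+}|\nabla Y|^2dy+\int_{-\rho}^{\rho}G(Y(x,0))\,dx
\]
among the functions equal to $r_*$ on the half-circle. The function $r_*+(r_0-r_*)\min\{1,(\rho-|y|)/\sqrt\rho\}$ has energy $2\rho G(r_0)+O(\sqrt\rho)$. Fix $\rho$ so large that this is negative. By truncation, there is a minimizer with $r_*\le Y\le r_1$. It is harmonic and satisfies $-\partial_nY=G'(Y)$ on the diameter. It is continuous on the closed half-disc, because the even reflection of $Y-r_*$ is the Green potential of a bounded density on a segment. As its energy is negative and $G\ge0$ on $(-\infty,b_-]$,
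\begin{equation}\label{bump}
b_-<\max_{|x|\le\rho}Y(x,0)<b_+ .
\end{equation}

\medskip
\noindent\textbf{Step 3.} We show that (d) is then impossible, by the sliding method \cite{BN}. Choose disjoint subarcs $I_-,I_+$ of an arc $I$, and $\beta\in\cB$ with $\beta=b_\pm$ on $I_\pm$. For $z_d=u_{0\beta}$ we have $(g^*,\beta^*)=(0,\beta)$. If (d) holds, then Lemma~\ref{blow}(ii) and the weak$^*$ convergence give $u_\alpha\to b_\pm$ in $L^1(I_\pm)$. For large $\alpha$ the function
\[
D_\alpha(s)=\min_{|x|\le\rho}\big(u_\alpha(s+x/\alpha,0)-Y(x,0)\big)
\]
is defined and continuous on $I$. Averaging in $s$, we find $s_\alpha^\pm\in I_\pm$ such that $u_\alpha(s^\pm_\alpha+\cdot/\alpha,0)\to b_\pm$ in $L^1(-\rho,\rho)$. By Lemma~\ref{blow}(i) this convergence is uniform. Hence \eqref{bump} gives $D_\alpha(s_\alpha^-)<0<D_\alpha(s_\alpha^+)$ for large $\alpha$, and $D_\alpha(s_\alpha)=0$ for some $s_\alpha\in I$.

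Let $U$ be a limit given by Lemma~\ref{blow}(i) at the points $s_\alpha$. The minimum of $U-Y$ on the diameter is zero, while $U-Y\ge b_--r_*>0$ on the closed half-circle. Thus $U-Y\ge0$ in $B_\rho^+$, with equality at an interior point of the diameter. Near that point,
\[
\partial_n(U-Y)\ge G'(Y)-j^0(U;1)>0
\]
by upper semicontinuity. This contradicts the boundary point principle. Hence (d) implies (a).
\end{proof}

The limit problem is convex, and its solution is characterized by the first order conditions. With $e=u_{g^*\beta^*}-z_d$, they read
\[
g^*=-\frac1Mp_e,\qquad\beta^*=b_-\ \text{ on }\{\sigma_e>0\},\qquad\beta^*=b_+\ \text{ on }\{\sigma_e<0\}.
\]
Every $\beta\in\cB$ occurs as $\beta^*$, for the target $z_d=u_{0\beta}$. If $\beta$ is not constant and $(H_M)$ holds, then $m_\alpha\to0$ for this target, although every control problem with a constant temperature on $\Gamma_3$ has a positive minimum. If $\beta$ has a jump, then $u_{0\beta}\notin V$, so the convergence of the states cannot be improved from $H$ to $V$.

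Hypothesis $H(j)$(d) cannot simply be omitted. The convex function $j=\dist(\cdot,[b_-,b_+])$ satisfies $H(j)$(a)--(c) and $(H_M)$, but each $T_\alpha(g)$ is a single point.

\section{Dependence on the source and on the dimension}\label{Dim}

In this section $d\ge2$ and $\Omega=(-1,1)^{d-1}\times(0,1)$. The portion $\Gamma_3$ is the open face $\{x_d=0\}$, $\Gamma_1=\Gamma\setminus\Gamma_3$, and $\Gamma_2=\emptyset$. Let $j\in C^1(\R)$ satisfy $H(j)$, be nonnegative, and vanish exactly at $b_-=0$ and $b_+=1$. Then $(H_M)$ holds, and for $d=2$ Theorems~\ref{generic} and~\ref{main} apply.

\begin{Theorem}\label{sharp}
{\rm(i)} If $d=2$, then $T_\alpha(0)=\{0\}$ for all $\alpha>0$. In particular, $\cG\ne H$.

{\rm(ii)} If $d\ge3$, then $T_\alpha(g)\to\{u_{g0}\}$ in the Hausdorff distance of $H$ for every $g\in H$. The optimal pairs of \eqref{OCa} converge strongly in $H\times H$ to the optimal pair of the problem $\min_{g\in H}J(g,u_{g0})$.
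\end{Theorem}

\begin{proof}
We use the Rellich--Pohozaev identity \cite{Po}. Let $w\in V_0$ solve $-\Delta w=f$ in $\Omega$ and $\partial_nw=\eta$ on $\Gamma_3$. Expand in the Dirichlet eigenfunctions of the cube $\Gamma_3$, with eigenvalues $\mu_i^2$. The coefficients satisfy
\[
\mu_iw_i(0)=\eta_i\tanh\mu_i+\int_0^1\frac{\sinh(\mu_i(1-t))}{\cosh\mu_i}f_i(t)\,dt .
\]
Hence $(f,\eta)\mapsto(w,w|_{\Gamma_3})$ is continuous from $H\times L^2(\Gamma_3)$ to $V_0\times H_0^1(\Gamma_3)$. For smooth compactly supported data, odd reflection in the lateral faces shows that $w\in C^\infty(\overline\Omega)$, and integration by parts gives
\[
-\int_\Omega f\,x\cdot\nabla w\,dx=\frac{d-2}2a(w,w)+\frac12\int_{\Gamma_1}|\partial_nw|^2\,x\cdot n\,d\Gamma+\int_{\Gamma_3}\eta\,x\cdot\nabla w\,d\Gamma .
\]
The integral over $\Gamma_1$ is nonnegative, and $x$ is tangent to $\Gamma_3$. If we drop that integral, the resulting inequality extends to all data by density. Apply it to $u\in T_\alpha(g)$, with $\eta=-\alpha j'(u)$. Since $j(u)\in W_0^{1,1}(\Gamma_3)$, we obtain
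\begin{equation}\label{poh}
\frac{d-2}2a(u,u)+(d-1)\alpha\int_{\Gamma_3}j(u)\,d\Gamma\le\sqrt d\,\|g\|_H\,a(u,u)^{1/2}.
\end{equation}
An integer-valued $H^{1/2}$ function on a connected open set is constant \cite{Br}. Applied in local charts of $\Gamma$, this shows that $u\in V_0$ and $j(u)=0$ on $\Gamma_3$ imply $u\in K_0$. For $g=0$, \eqref{poh} now gives (i).

For $d\ge3$, \eqref{poh} gives $\|u\|_V\le C\|g\|_H$ and $\int_{\Gamma_3}j(u)\,d\Gamma\le C\|g\|_H^2/\alpha$. Solutions and optimal pairs exist as in Proposition~\ref{exist}, with the first of these bounds in place of \eqref{Linf}. Let $\alpha_i\to\infty$, $g_i\to g$ weakly, and $u_i\in T_{\alpha_i}(g_i)$. Every weak limit point of $(u_i)$ in $V$ belongs to $K_0$, and so equals $u_{g0}$. Thus $u_i\to u_{g0}$ in $H$. This proves the convergence of the solution sets. That of the optimal pairs follows as in Step 1 of the proof of Theorem~\ref{main}.
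\end{proof}

\section{Conclusions}

In a plane domain, and for a superpotential with several critical points, the equal area rule $(H_M)$ is necessary and sufficient for the distributed control problems \eqref{OCa} to converge, for every target, to the convex problem \eqref{OCinf} with a free boundary control. It is also equivalent to the convergence, for generic sources, of the solution sets of \eqref{HVI} to the infinite-dimensional convex sets $T_\infty(g)$. This is in contrast with the single Dirichlet limit obtained in \cite{GMOT,GT} for one well. By Theorem~\ref{sharp}, the conclusion can fail for particular sources and in every dimension $d\ge3$. We have not identified the limit when $(H_M)$ fails, nor for general domains in higher dimensions.

\end{document}
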